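# Efficient Estimation of Continuous-Time Dynamic Discrete Games without Starting Values or Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a sequential estimator for continuous-time dynamic discrete games observed at uniformly spaced dates. The nested pseudo likelihood estimator of Blevins and Kim (2024) is in general inefficient, and its algorithm is known to converge only from nearby starting values and under a spectral radius condition. Our algorithm takes no starting value. In large samples it converges at every equilibrium that is identified globally and to first order, including unstable and singular ones, and all its iterates have the same normal limit. Under a rank condition implied by their assumptions, it converges to the global maximum likelihood estimator. Its first step solves a linear system and searches only over the null space. For logit games with an exogenous state variable and strongly connected moves, we prove that this null space is trivial for almost all payoffs, at every equilibrium and every sampling interval at once. We also give an explicit criterion for entry-exit games, and verify the null space condition in the parametric game of Blevins and Kim with any number of firms.

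## 1 Introduction

This paper develops an estimator for continuous-time dynamic discrete games that provably finds the maximum of the likelihood from snapshot data. In these games, brought to data by Arcidiacono, Bayer, Blevins, and Ellickson (2016), henceforth ABBE, players move one at a time at random dates. The researcher typically sees the state only every $\Delta$ units of time.

Blevins and Kim (2024), henceforth BK, adapted the nested pseudo likelihood estimator of Aguirregabiria and Mira (2007) to this setting. Their Proposition 4 shows that the resulting CTNPL estimator is asymptotically normal. Their Proposition 5, following Kasahara and Shimotsu (2012), shows that the algorithm converges if it starts near the truth and a spectral radius is below one. (Numbering follows the January 2023 version.) The radius condition can fail: Blevins and Jeong (2026) report a design with radius 1.463 in which iteration selects the wrong equilibrium.

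Several remedies are known from discrete time. Aguirregabiria and Marcoux (2021) use spectral methods to reach unstable fixed points. Pesendorfer and Schmidt-Dengler (2008) and Bugni and Bunting (2021) obtain efficiency by minimum distance, given consistent estimates of the conditional choice probabilities (CCPs). The strongest results we know are those of Dearing and Blevins (2025) and Fukasawa (2026). Their iterations are efficient from a suitably consistent start and converge locally to the maximum likelihood estimator (MLE), provided the equilibrium is regular. Fukasawa also obtains a form of global convergence by a line search on a merit function.

With snapshot data, the start is the difficult part. Sample frequencies estimate the transition matrix $P=\exp(\Delta Q)$, whereas the CCPs sit in the intensity matrix $Q$, and $P$ can have many logarithms. This is the aliasing problem of Phillips (1973). Blevins (2017, 2025) gives generic identification results for $Q$. Even in an identified game, however, the likelihood can have spurious strict local maxima (Appendix B), and a descent method can stop at them.

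The goal of this paper is to dispense with the starting value, stability, and regularity together. There are three results.

1. Proposition 1, the main result, gives an algorithm with no starting value that converges at a rate $O_p(M^{-1/2})$ per iteration, where $M$ is the number of markets. Its iterates are asymptotically normal at unstable and singular equilibria alike. Under a rank condition weaker than regularity, and implied by BK's assumptions, its limit is the global MLE.
2. The first step searches over a set of some dimension $\kappa$. When $\kappa=0$ and payoffs are linear with logit shocks, the whole algorithm is linear algebra. Proposition 4 shows that an exogenous state variable makes $\kappa=0$ for almost all payoffs, at every equilibrium and every $\Delta$. This includes the resonant intervals that the aliasing literature usually excludes.
3. A parametric family may lie inside a null set of payoffs, so we treat entry-exit games directly. Proposition 5 gives an explicit condition for $\kappa=0$, and Proposition 6 covers BK's parametric game.

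Both steps of the algorithm have antecedents. The first uses $QP=PQ$, as do Hansen and Scheinkman (1995). Barsotti, De Castro, Espinasse, and Rochet (2014) estimate a sparse Markov kernel by least squares on such a commutator. They assume the analogue of $\kappa=0$ and leave sufficient conditions open. The second step is constrained scoring in the manner of Aitchison and Silvey (1958), and we analyze it through a zero Jacobian property, as Dearing and Blevins and Fukasawa do. Discarding small singular values is familiar from Lütkepohl and Burda (1997) and Zeng (2023). What is new is the global guarantee, its extension to singular equilibria, and the proofs that $\kappa=0$.

Section 2 describes the model. Section 3 presents the estimator and its properties. Section 4 treats the entry-exit game, and Section 5 summarizes. Proofs are in Appendix A.

## 2 Model

### 2.1 Setting

**States and moves.** There are $N$ players, $K$ states, and actions $j=0,\dots,J-1$. In state $k$, player $i$ moves at rate $\lambda_{ik}>0$, and action $j$ leads to state $l(i,j,k)$. Action $0$ leaves the state unchanged. For each $k$, the states $l(i,j,k)$ with $1\le i\le N$ and $j\ge1$ differ from $k$ and from one another. Nature has intensity matrix $Q_0$. As in BK, we take $Q_0$, the $\lambda_{ik}$, and the discount rates $\rho_i>0$ as known.

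**Intensity matrices.** The vector $\sigma\in\mathbb R^n$, with $n=N(J-1)K$, lists the CCPs $\sigma_{ijk}$ for $j\geq 1$. It lies in a product of simplices $\Xi$. With $e_k$ the $k$th unit vector, set
$$Q_i(\sigma)=\sum_k\sum_{j\ge1}\lambda_{ik}\sigma_{ijk}\,e_k(e_{l(i,j,k)}-e_k)',\qquad Q(\sigma)=Q_0+\sum_{i=1}^N Q_i(\sigma),\qquad P(\sigma)=e^{\Delta Q(\sigma)}.$$

**Payoffs.** Player $i$ receives a flow payoff $u_{ik}$, and a lump sum $\psi_{ijk}+\varepsilon_{ijk}$ on choosing $j$, with $\psi_{i0k}=0$. The shocks $\varepsilon_{ijk}$ are private. The payoffs $(u,\psi)$ depend on $\theta\in\Theta\subset\mathbb R^d$.

**Example 1.** In BK's entry-exit game, with $N\ge 2$ firms, the state is $(s,x)$. Market size $s\in\{1,\dots,S\}$, $S\ge2$, follows an irreducible birth-death process with intensity matrix $G$. The vector $x\in\{0,1\}^N$ records which firms are active, and action $1$ switches a firm's status. The rates $\lambda$ and $\rho$ are common, and shocks are type I extreme value. Entry costs $\theta_{\rm EC}$, exit is free, and
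$$u_i(s,x)=x_i\Big[\theta_{\rm RS}z_s-\theta_{\rm RN}\ln\Big(1+\sum_{m\ne i}x_m\Big)-\theta_{{\rm FC},i}\Big],$$
where $z_1<\dots<z_S$ are the log market sizes. ∎

### 2.2 Equilibrium and CCP Representation

Markov perfect equilibria are the solutions of $\sigma=\Psi(\theta,\sigma)$, where $\Psi=\Gamma\circ\Upsilon$ is the policy iteration operator of ABBE and BK. An equilibrium is *regular* if $I-\nabla_\sigma\Psi$ is nonsingular there.

In the *logit* model the shocks are i.i.d. type I extreme value, normalized to mean zero. Policy valuation is then
$$\Upsilon_i(\sigma)=(\rho_iI-Q(\sigma))^{-1}(u_i+E_i),\qquad E_{ik}=\lambda_{ik}\sum_{j\ge0}\sigma_{ijk}(\psi_{ijk}-\ln\sigma_{ijk}),$$
and $\Gamma_{ijk}(V)$ is proportional to $\exp(\psi_{ijk}+V_{i,l(i,j,k)})$. Equilibria correspond one-to-one, through $\sigma=\Gamma(V)$, to solutions of
$$\rho_iV_{ik}=u_{ik}+\big[(Q(\sigma)-Q_i(\sigma))V_i\big]_k+\lambda_{ik}\ln\sum_{j\ge0}e^{\psi_{ijk}+V_{i,l(i,j,k)}-V_{ik}}. \tag{1}$$
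The last term equals $-\lambda_{ik}\ln\sigma_{i0k}$. The model is *linear logit* if, in addition, $(u,\psi)$ is affine in $\theta$.

For any shock distribution, write $\gamma=(\theta,\sigma)$ and measure departures from equilibrium in log odds:
$$g_{ijk}(\gamma)=\ln\frac{\sigma_{ijk}}{\sigma_{i0k}}-\ln\frac{\Psi_{ijk}(\gamma)}{\Psi_{i0k}(\gamma)},\qquad j\ge1 .$$
In a linear logit model, $g$ is affine in $\theta$.

### 2.3 Data and Assumptions

Each of $M$ markets is observed at dates $0,\Delta,\dots,T\Delta$. Let $\hat p_{kl}$ be the average number of transitions from $k$ to $l$ per market, $p^*=\mathrm E\hat p$, and $\hat P_{kl}=\hat p_{kl}/\hat p_{k\cdot}$, where $p_{k\cdot}=\sum_l p_{kl}$. The log likelihood, conditional on initial states, and the information matrix for $\sigma$ are
$$L(\gamma;p)=\sum_{k,l}p_{kl}\ln P_{kl}(\sigma),\qquad \Omega(\sigma;p)=\sum_{k,l}p_{k\cdot}\frac{\nabla P_{kl}(\sigma)\nabla P_{kl}(\sigma)'}{P_{kl}(\sigma)}.$$
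Let $\bar\Omega=\operatorname{diag}(0_{d\times d},\Omega)$. The truth is $\gamma^*=(\theta^*,\sigma^*)$, and $P^*=P(\sigma^*)$. The matrices $\Omega$, $\bar\Omega$, $\Psi_\theta$, and $\Psi_\sigma$, written without arguments, are evaluated at the truth.

**Assumption 1 (Sampling).** Markets are i.i.d. and play the equilibrium $\gamma^*$. The matrix $Q(\sigma)$ is irreducible for $\sigma\in\operatorname{int}\Xi$, and $p^*_{k\cdot}>0$ for all $k$.

**Assumption 2 (Smoothness).** $\Theta$ is compact and $\theta^*\in\operatorname{int}\Theta$. The map $\Psi:\Theta\times\Xi\to\operatorname{int}\Xi$ is continuous, and is three times continuously differentiable near $\gamma^*$.

**Assumption 3 (Identification).** (a) The only $\gamma\in\Theta\times\Xi$ with $\sigma=\Psi(\gamma)$ and $P(\sigma)=P^*$ is $\gamma^*$. (b) $\bar\Omega$ is positive definite on
$$\mathcal T=\{(\delta_\theta,\delta_\sigma):\delta_\sigma=\Psi_\theta\delta_\theta+\Psi_\sigma\delta_\sigma\}.$$

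Assumption 2 is contained in the hypotheses of BK's Proposition 5. BK do not list Assumption 3(a) separately, but without it the transition data cannot distinguish $\gamma^*$ from another equilibrium. Assumption 3(b) is its first-order counterpart, and follows from their conditions by Proposition 2 below.

## 3 The Estimator

### 3.1 Algorithm

Every logarithm of $P^*$ commutes with $P^*$. Because $Q(\sigma)$ is affine, we may write
$$\operatorname{vec}\big(Q(\sigma)P-PQ(\sigma)\big)=A(P)\sigma-b(P),$$
with $A$ and $b$ linear in $P$. Thus $A(P^*)\sigma^*=b(P^*)$. Define
$$\kappa=\dim\ker A(P^*).$$
Choose thresholds $\tau_M\to0$ with $M^{1/3}\tau_M\to\infty$.

**Step 0 (linear start).** Form $\hat A$ from $A(\hat P)$ by setting singular values at most $\tau_M$ to zero. Let $\tilde\sigma=\hat A^+b(\hat P)$, where $\hat A^+$ is the Moore–Penrose inverse. Let the columns of $\hat W$ be an orthonormal basis of $\ker\hat A$, and set
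$$\mathcal G=\{\tilde\sigma+M^{-1/3}\hat Wz: z\text{ an integer vector}\}\cap\operatorname{int}\Xi .$$
Take $\hat\gamma^0$ to minimize $\|P(\sigma)-\hat P\|+\|g(\theta,\sigma)\|$ over $\Theta\times\mathcal G$.

**Step $\ell\ge1$ (scoring).** At $\gamma=\hat\gamma^{\ell-1}$, let $U$ be the orthogonal projector onto the left singular vectors of $\nabla g(\gamma)$ whose singular values exceed $\tau_M$. Set $\hat\gamma^\ell=\gamma+\delta$, where $\delta$ solves
$$\max_\delta\ \nabla L(\gamma;\hat p)'\delta-\tfrac12\delta'\bar\Omega(\sigma;\hat p)\delta\quad\text{subject to}\quad U\big(g(\gamma)+\nabla g(\gamma)\delta\big)=0. \tag{2}$$

Problem (2) is a linear system. If $\hat A$ has full column rank, $\tilde\sigma$ is a least squares coefficient and there is no search over $\sigma$. In a linear logit model $\hat\theta^0$ is then a second least squares coefficient. Each step thus uses a polynomial number of standard matrix operations, on matrices of size polynomial in $NJK$ and $d$. The game is never solved and no matrix logarithm is taken.

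### 3.2 Large Sample Properties and Convergence

Let the columns of $Z$ be a basis of $\mathcal T$, and put $\Sigma=Z(Z'\bar\Omega Z)^{-1}Z'$.

**Proposition 1 (Main result).** *Suppose Assumptions 1–3 hold.*

*(i) Almost surely, for all large $M$, the set $\mathcal G$ has $O(M^{\kappa/3})$ points, and exactly one if $\kappa=0$. All iterates are well defined and converge to a limit $\hat\gamma^\infty$, with*
$$\|\hat\gamma^{\ell+1}-\hat\gamma^\infty\|\le c_M\|\hat\gamma^{\ell}-\hat\gamma^\infty\|\qquad(\ell\ge1),$$
*where $c_M\to0$ almost surely and $c_M=O_p(M^{-1/2})$.*

*(ii) Almost surely,*
$$\sup_{1\le\ell\le\infty}\big\|\hat\gamma^\ell-\gamma^*-\Sigma\nabla L(\gamma^*;\hat p)\big\|=O(M^{-2/3}).$$
*Hence $\sqrt M(\hat\gamma^\ell-\gamma^*)\xrightarrow{d}\mathrm N(0,\Sigma)$ for any $1\le\ell\le\infty$, fixed or chosen from the data.*

*(iii) Suppose also that $[\Psi_\theta,\ I-\Psi_\sigma]$ has full row rank. Then $\Sigma$ is the information bound. Almost surely, for all large $M$, $\hat\gamma^\infty$ is the unique global maximizer of $L(\gamma;\hat p)$ over all $\theta\in\Theta$ and all equilibria. The scoring steps also converge to it from every point of a fixed neighborhood of $\gamma^*$.*

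No part of the proposition restricts the eigenvalues of $\Psi_\sigma$. The rank condition in (iii) holds at every regular equilibrium, and also at a fold where two equilibria merge as $\theta$ varies. Parts (i) and (ii) remain valid where equilibrium branches cross.

For the comparison with BK, let $\Omega_{\theta\theta'}=\Psi_\theta'\Omega\Psi_\theta$ and $\mathcal M=I-\Psi_\theta\Omega_{\theta\theta'}^{-1}\Psi_\theta'\Omega$. The population CTNPL operator has Jacobian $\mathcal M\Psi_\sigma$. Conditions (f) and (g) of their Proposition 4 make $\Omega_{\theta\theta'}$ and $I-\mathcal M\Psi_\sigma$ nonsingular. Their Proposition 5 further requires $\mathcal M\Psi_\sigma$ to have spectral radius below one.

**Proposition 2.** *If $\Omega_{\theta\theta'}$ and $I-\mathcal M\Psi_\sigma$ are nonsingular, then Assumption 3(b) and the rank condition in Proposition 1(iii) hold. If the equilibrium is also regular, as BK's variance formula requires, the $\theta$ block of $\Sigma$ is no larger than the CTNPL variance. The two are equal if and only if $\Omega^{1/2}\Psi_\theta$ and $\Omega^{1/2}(I-\Psi_\sigma)^{-1}\Psi_\theta$ have the same column space.*

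### 3.3 When the Start Requires No Search

The cost of Step 0 is exponential in $\kappa$, so the computational force of Proposition 1 depends on showing that $\kappa=0$. This condition involves only the observable matrix $P^*$, and it also delivers identification.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and $\kappa=0$. Then $\sigma^*$ is the only solution of $P(\sigma)=P^*$, and $\Omega$ is positive definite. If, moreover, the model is linear logit and $\theta^*$ is the only $\theta\in\operatorname{int}\Theta$ with $\sigma^*=\Psi(\theta,\sigma^*)$ (BK's condition (d)), then Assumption 3 holds.*

If $Q_0=0$, then $A(P^*)\sigma^*=0$ and $\kappa\ge1$, so some exogenous variation is needed. One binary exogenous variable turns out to be enough.

**Assumption 4 (Exogenous state).** States are pairs $(s,x)\in\{1,\dots,S\}\times\mathcal X$ with $S\ge2$. Nature's intensity matrix is $G\otimes I$, with $G$ an irreducible intensity matrix, plus possibly an intensity matrix that changes only $x$. Players change only $x$. The directed graph of their feasible moves on $\mathcal X$ is strongly connected and does not depend on $s$.

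**Proposition 4.** *Under Assumption 4 there is a nonzero polynomial in $\sigma^*$ off whose zero set $\kappa=0$ for every $\Delta>0$. In the logit model, for any flow payoffs $u$ and Lebesgue almost every $\psi$, every equilibrium is regular and has $\kappa=0$ for every $\Delta>0$.*

Nature's rates and the move rates are arbitrary here, and need not be generic. Call $\Delta$ *resonant* if two distinct eigenvalues of $Q(\sigma^*)$ differ by an integer multiple of $2\pi\mathrm i/\Delta$. At such intervals, eigenspaces of $Q(\sigma^*)$ merge in $P^*$. The proposition covers these intervals too.

## 4 The Entry-Exit Game

Take the states and moves of Example 1, for now with arbitrary payoffs, shock distributions, and move rates. Then $Q(\sigma^*)=G\otimes I+\operatorname{diag}(H_1,\dots,H_S)$, where $H_s$ contains the firms' hazards at market size $s$.

Call $x,y\in\{0,1\}^N$ *neighbors* if they differ in one firm's status. A pair of neighbors is *responsive* if $H_s(x,y)/H_s(y,x)$ is not constant in $s$. It is *tied* if $H_s(x,x)=H_s(y,y)$ for every $s$. In Example 1, a pair is responsive exactly when the corresponding entry probability varies with market size. It is tied when the total rate of turnover is the same in the two configurations at every market size.

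**Proposition 5.** *Let $\sigma^*\in\operatorname{int}\Xi$. If every pair of neighbors is responsive and the graph of tied pairs has no cycle, then $\kappa=0$ at every nonresonant $\Delta$.*

Resonant intervals form at most finitely many arithmetic progressions. The proposition allows repeated eigenvalues, as arise with symmetric firms, and any strength of interaction. Appendix B shows that a single cycle of four ties can destroy identification.

**Proposition 6.** *In Example 1, fix any $N\ge2$, $\Delta>0$, and $\theta_{\rm EC}$.*

*(i) BK's condition (d) holds at every equilibrium.*

*(ii) Fix any $\theta_{\rm RS}\neq0$ and any fixed costs. For all $\theta_{\rm RN}$ outside a set with no finite accumulation point, the number of equilibria that are regular and have $\kappa=0$ is odd. If fixed costs are equal, the same holds when only symmetric equilibria are counted.*

*(iii) If the profits of active firms are left unrestricted, then for almost all such profits every equilibrium is regular and has $\kappa=0$.*

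At the equilibria counted in (ii), all conclusions of Proposition 1 hold with no search. They require only Assumption 1 and a compact $\Theta$ with $\theta^*$ in its interior. Outside the exceptional set, this covers the equilibrium whenever it is unique. It also covers a symmetric equilibrium that is unique among symmetric ones, however unstable. That case matters: in their duopoly model, Blevins and Jeong (2026) find that under multiplicity the symmetric equilibrium is typically the unstable one.

## 5 Conclusion

Continuous-time games can be estimated efficiently from snapshots without a starting value or a stable equilibrium. In the games covered by Propositions 4–6, an exogenous state variable turns recovery of the CCPs into a linear regression.

The results have limits. They are asymptotic for a fixed game, and the sample size required may be large when $A(P^*)$ is ill conditioned. We report no simulations. We do not claim efficiency where the rank condition of Proposition 1(iii) fails. When BK's parametric game has several equilibria, we have not shown that all of them have $\kappa=0$. Proposition 1 still applies to any that satisfy Assumption 3, at the cost of a search of dimension $\kappa$.

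## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\eta=\|\hat p-p^*\|$. Then $\eta=O_p(M^{-1/2})$, and $\eta=o(M^{-1/3})$ almost surely by the law of the iterated logarithm. We work on this event and take $M$ large, so that $\|\hat P-P^*\|=O(\eta)$.

The matrix $\nabla g(\gamma^*)$ is a nonsingular matrix times $[-\Psi_\theta,\ I-\Psi_\sigma]$, so its kernel is $\mathcal T$. Also, $\Omega\delta_\sigma=0$ if and only if the derivative of $P$ at $\sigma^*$ in direction $\delta_\sigma$ vanishes.

*Step 1. The set $\mathcal G$ contains a point close to $\sigma^*$.*

The singular values of $A(\hat P)$ are within $O(\eta)=o(\tau_M)$ of those of $A(P^*)$. Hence $\hat W$ has exactly $\kappa$ columns and $\|\hat A^+\|=O(1)$. Since $\hat A^+A(\hat P)=I-\hat W\hat W'$,
$$\tilde\sigma+\hat W\hat W'\sigma^*-\sigma^*=\hat A^+\big(b(\hat P)-A(\hat P)\sigma^*\big)=O(\eta).$$
Rounding $M^{1/3}\hat W'\sigma^*$ to an integer vector gives $\bar\sigma\in\mathcal G$ with $\|\bar\sigma-\sigma^*\|=O(M^{-1/3})$. As $\Xi$ is bounded, $\mathcal G$ has $O(M^{\kappa/3})$ points. If $\kappa=0$, then $\mathcal G=\{\tilde\sigma\}$.

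*Step 2. $\|\hat\gamma^0-\gamma^*\|=O(M^{-1/3})$.*

Let $C(\gamma)=\|P(\sigma)-P^*\|+\|g(\gamma)\|$. We claim that $C(\gamma)\ge c\|\gamma-\gamma^*\|$ on $\Theta\times\operatorname{int}\Xi$, for some $c>0$. Near $\gamma^*$ this holds because the derivative of $(P,g)$ is injective, by Assumption 3(b).

Next suppose $C(\gamma_t)\to0$ along a sequence. The log odds of $\Psi$ are bounded by Assumption 2, so those of $\sigma_t$ are bounded too. Every limit point therefore lies in $\Theta\times\operatorname{int}\Xi$, and equals $\gamma^*$ by Assumption 3(a). Thus $C$ is bounded away from zero outside any neighborhood of $\gamma^*$. The domain is bounded, so the claim follows.

The criterion in Step 0 of the algorithm differs from $C$ by $O(\eta)$, uniformly. Therefore
$$c\|\hat\gamma^0-\gamma^*\|\le C(\theta^*,\bar\sigma)+O(\eta)=O(M^{-1/3}).$$

*Step 3. A zero Jacobian property.*

Let $r$ be the rank of $\nabla g(\gamma^*)$. Near $\gamma^*$, the $r$ largest eigenvalues of $\nabla g\nabla g'$ are separated from the rest, so their spectral projector $U_r(\gamma)$ is $C^2$. Let $R(\gamma)=U_r(\gamma)R_*$, where the columns of $R_*$ are a basis of the range of $\nabla g(\gamma^*)$. The columns of $R(\gamma)$ are then a basis of the range of $U_r(\gamma)$.

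With $U=U_r(\gamma)$ and $p$ in place of $\hat p$, the first-order conditions of the concave problem (2) are
$$\begin{pmatrix}\bar\Omega(\sigma;p)&\nabla g'R\\R'\nabla g&0\end{pmatrix}\begin{pmatrix}\delta\\ \nu\end{pmatrix}=\begin{pmatrix}\nabla L(\gamma;p)\\-R'g\end{pmatrix}. \tag{3}$$
At $(\gamma^*,p^*)$, $R'\nabla g$ has full row rank and kernel $\mathcal T$, on which $\bar\Omega$ is positive definite. So the matrix in (3) is nonsingular there, and $\Phi(\gamma,p)=\gamma+\delta$ is well defined and $C^2$ nearby.

Because the rows of $P(\sigma)$ sum to one, $\nabla L(\gamma^*;p^*)=0$ and $\nabla^2L(\gamma^*;p^*)=-\bar\Omega$. The right side of (3) therefore vanishes at $(\gamma^*,p^*)$. Its derivative in $\gamma$, in direction $h$, is minus the matrix in (3) applied to $(h,0)$. Hence $\nabla_\gamma\delta=-I$, that is, $\nabla_\gamma\Phi(\gamma^*,p^*)=0$.

For a right side $(w,0)$, the solution at the truth has $\delta\in\mathcal T$ and $Z'\bar\Omega\delta=Z'w$, so $\delta=\Sigma w$. Since $\nabla L(\gamma^*;p)$ is linear in $p$, Taylor's theorem gives
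$$\Phi(\gamma,\hat p)=\gamma^*+\Sigma\nabla L(\gamma^*;\hat p)+O(\|\gamma-\gamma^*\|^2+\eta^2), \tag{4}$$
$$\|\nabla_\gamma\Phi(\gamma,\hat p)\|=O(\|\gamma-\gamma^*\|+\eta). \tag{5}$$

*Step 4. Parts (i) and (ii).*

Let $B$ be a closed ball about $\gamma^*$, with radius a constant multiple of $M^{-1/3}$, that contains $\hat\gamma^0$. On $B$, the first $r$ singular values of $\nabla g$ are bounded away from zero, and the others are $O(M^{-1/3})=o(\tau_M)$. So the algorithm's update on $B$ is $\Phi(\cdot,\hat p)$.

By (4), this map sends $B$ into a concentric closed ball $B_1\subset B$ of radius $O(\eta+M^{-2/3})$. By (5), it is a contraction of $B_1$ with modulus $c_M=O(\eta+M^{-2/3})$. This proves (i).

Each $\hat\gamma^\ell$ with $1\le\ell\le\infty$ is the image of a point of $B$, so (4) gives the expansion in (ii). Within a market, the scores of successive transitions are martingale differences, so their sum has variance $\bar\Omega$. The central limit theorem and $\Sigma\bar\Omega\Sigma=\Sigma$ complete (ii).

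*Step 5. Part (iii).*

Now $r=n$. On a small fixed closed ball $B_0$ about $\gamma^*$, we have $U=I$ for large $M$. By (4) and (5), $\Phi(\cdot,\hat p)$ is a contraction of $B_0$. Its unique fixed point is $\hat\gamma^\infty$.

The equilibrium set $\mathcal E=\{\gamma:\sigma=\Psi(\gamma)\}$ is a compact subset of $\Theta\times\operatorname{int}\Xi$. By irreducibility, the entries of $P(\sigma)$ are bounded away from zero on it. So $L(\cdot;\hat p)\to L(\cdot;p^*)$ uniformly on $\mathcal E$. The limit is uniquely maximized at $\gamma^*$, by the information inequality and Assumption 3(a).

Every sample maximizer therefore eventually lies in the interior of $B_0$. There it satisfies $g=0$ and the Lagrange condition $\nabla L=\nabla g'\nu$. Then $\delta=0$ in (3), so the maximizer equals $\hat\gamma^\infty$.

Finally, $\mathcal E$ is a $d$-dimensional manifold near $\gamma^*$, with tangent space $\mathcal T$. In a chart with derivative $Z$, the information is $Z'\bar\Omega Z$. The bound for $\gamma$ is thus $\Sigma$. ∎

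### A.2 Proof of Proposition 2

Suppose $(\delta_\theta,\delta_\sigma)\in\mathcal T$ and $\Psi_\theta'\Omega\delta_\sigma=0$. Then $\delta_\sigma=\mathcal M\delta_\sigma=\mathcal M\Psi_\sigma\delta_\sigma$, because $\mathcal M\Psi_\theta=0$. So $\delta_\sigma=0$. It follows that $\Psi_\theta\delta_\theta=0$, and hence $\delta_\theta=0$. This gives Assumption 3(b).

The nonsingular matrix $I-\mathcal M\Psi_\sigma$ equals $(I-\Psi_\sigma)+\Psi_\theta\Omega_{\theta\theta'}^{-1}\Psi_\theta'\Omega\Psi_\sigma$. Its columns lie in the range of $[\Psi_\theta,\ I-\Psi_\sigma]$, which gives the rank condition.

At a regular equilibrium, put $X=\Omega^{1/2}\Psi_\theta$ and $Y=\Omega^{1/2}(I-\Psi_\sigma)^{-1}\Psi_\theta$. The first paragraph shows that $X'Y$ is nonsingular. With $\Omega_{\theta\sigma'}=\Psi_\theta'\Omega\Psi_\sigma$, we have
$$X'Y=\Omega_{\theta\theta'}+\Omega_{\theta\sigma'}(I-\Psi_\sigma)^{-1}\Psi_\theta.$$
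So the inverse of BK's variance is $Y'X(X'X)^{-1}X'Y$. Parametrizing $\mathcal T$ by $\delta_\theta$ shows that the inverse of the $\theta$ block of $\Sigma$ is $Y'Y$. The difference $Y'(I-X(X'X)^{-1}X')Y$ is positive semidefinite. It vanishes exactly when the two $d$-dimensional column spaces agree. ∎

### A.3 Proof of Proposition 3

If $P(\sigma)=P^*$, then $Q(\sigma)$ commutes with $P^*$. So $A(P^*)(\sigma-\sigma^*)=0$, and $\sigma=\sigma^*$.

If $\Omega\delta_\sigma=0$, the derivative of $P$ in direction $\delta_\sigma$ vanishes. Differentiating $Q(\sigma)P(\sigma)=P(\sigma)Q(\sigma)$ then gives $A(P^*)\delta_\sigma=0$, so $\delta_\sigma=0$.

In a linear logit model, $g(\cdot,\sigma^*)$ is affine. Condition (d) makes its zero $\theta^*$ isolated, so its slope has full column rank, as does $\Psi_\theta$. Both parts of Assumption 3 follow. ∎

### A.4 Proof of Proposition 4

Let $\mathcal H$ be the span of the matrices $e_x(e_y-e_x)'$, over the edges $(x,y)$ of the players' move graph. The map $\sigma\mapsto H=Q(\sigma)-Q_0$ is a linear bijection from $\mathbb R^n$ onto
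$$\mathcal D=\{\operatorname{diag}(H_1,\dots,H_S):H_s\in\mathcal H\}.$$
Thus $\kappa=0$ means that no nonzero $D\in\mathcal D$ commutes with $e^{\Delta Q}$. Because we seek a polynomial, we may let $H$ range over all of $\mathcal D$.

*Step 1. An algebraic condition that does not involve $\Delta$.*

The matrix $Q=Q_0+H$ acts as $G$ on functions of $s$. Its characteristic polynomial $\chi$ is therefore that of $G$ times a monic polynomial of degree $m=K-S$, whose coefficients are polynomials in $H$. Call the roots of this second factor $\mu_1,\dots,\mu_m$.

Say that $H$ is *separated* if the sums $\mu_\alpha+\mu_\beta$, $\alpha\le\beta$, are distinct from one another and from all sums of two (possibly equal) eigenvalues of $G$. This is the nonvanishing of a symmetric polynomial in the $\mu_\alpha$, and hence of a polynomial $R_1(H)$. For separated $H$, each $\mu_\alpha$ is a simple eigenvalue of $Q$, with spectral projector
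$$\Pi_\alpha=\operatorname{adj}(\mu_\alpha I-Q)/\chi'(\mu_\alpha).$$

For a partition $\mathcal B$ of $\{1,\dots,m\}$ into blocks of size one or two, write $\Pi_B=\sum_{\alpha\in B}\Pi_\alpha$. Let $T_{\mathcal B}$ be the matrix, in fixed real bases, of
$$D\in\mathcal D\ \mapsto\ (D\Pi_B-\Pi_BD)_{B\in\mathcal B}.$$
Define $R_2(H)=\prod_{\mathcal B}\det(T_{\mathcal B}'T_{\mathcal B})$, with transposes taken without conjugation. This expression is symmetric in the $\mu_\alpha$. It is therefore a rational function of $H$, with a denominator, a power of $\prod_\alpha\chi'(\mu_\alpha)$, that is nonzero at separated $H$.

Suppose $H$ is real and separated, and $R_2(H)\ne0$. Any eigenvalue $z$ of $Q$ with the same real part as $\mu_\alpha$ satisfies $z+\bar z=\mu_\alpha+\bar\mu_\alpha$, so $z\in\{\mu_\alpha,\bar\mu_\alpha\}$. Let $\mathcal B$ group the $\mu_\alpha$ by conjugation. For any $\Delta>0$, each $\Pi_B$ is then the spectral projector of $e^{\Delta Q}$ for its eigenvalues of one modulus, and so is a polynomial in $e^{\Delta Q}$. Any $D\in\mathcal D$ commuting with $e^{\Delta Q}$ thus lies in $\ker T_{\mathcal B}=\{0\}$.

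The required polynomial is $R_1$ times the numerator of $R_2$. To show that it is nonzero, it suffices to find one real separated $H$, with all $\mu_\alpha$ real, at which every $T_{\mathcal B}$ is injective.

*Step 2. Choice of a direction $\tilde H\in\mathcal D$.*

For any $x\in\mathcal X$, the move graph has a spanning tree directed toward $x$. Positive rates on its edges give an element of $\mathcal H$ that is triangular in a suitable order. Its eigenvalues are $0$ and the negatives of the rates, and its left null vector is $e_x'$.

For $\tilde H\in\mathcal D$, now let $\mu_\alpha$, $\alpha\in I_s$, denote the eigenvalues of $\tilde H_s$ apart from one zero. Generic rates on trees give the following two properties, which then persist on an open subset of $\mathcal D$.

(a) All $m$ numbers $\mu_\alpha$ are real and negative, and the sums $\mu_\alpha+\mu_\beta$, $\alpha\le\beta$, are distinct.

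(b) For each $s\ne s'$, the ratios $\mu_\beta/\mu_\alpha$ with $\alpha\in I_s$ and $\beta\in I_{s'}$ are distinct.

Let $r_\alpha$ and $f_\alpha$ be right and left eigenvectors of $\tilde H_s$ with $f_\alpha r_\alpha=1$. Let $\pi_s$ be its left null vector with $\pi_s\mathbf 1=1$. For each $s$, fix $s^-\ne s$ with $G_{s^-s}>0$.

Given $\tilde H_s$ and $\alpha\in I_s$, the number $\pi_{s^-}r_\alpha$ is a rational function of $\tilde H_{s^-}$. It is not identically zero, since it equals $r_\alpha(x)$ at a tree directed toward $x$. By Fubini's theorem we can therefore also arrange:

(c) $\xi_\alpha:=\pi_{s^-}r_\alpha/\mu_\alpha\ne0$ for all $s$ and $\alpha\in I_s$.

For $\alpha\in I_s$ and $C\subset I_{s^-}$, define
$$\zeta_\alpha(C)=\sum_{\beta\in C}\frac{\xi_\beta\, f_\beta r_\alpha}{\mu_\alpha-\mu_\beta}.$$
The last property we need is:

(d) $\xi_\alpha\zeta_{\alpha'}(C)-\xi_{\alpha'}\zeta_\alpha(C)\neq0$ whenever $\alpha\ne\alpha'$ lie in $I_s$, $C\subset I_{s^-}$, and $f_\beta r_\alpha\ne0$ for some $\beta\in C$.

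To obtain it, replace each $\tilde H_s$ by $t_s\tilde H_s$, which leaves all eigenvectors unchanged. Each expression in (d) becomes a rational function of $(t_1,\dots,t_S)$. When only $t_s$ varies and the other factors equal one, it has a pole at $t_s=\mu_\beta/\mu_\alpha$, by (b) and (c). So none of these finitely many functions is identically zero. A generic choice near $(1,\dots,1)$ gives (d) and preserves (a)–(c).

*Step 3. The point $H=\tilde H/\epsilon$ works for small $\epsilon>0$.*

Here $\epsilon Q=\tilde H+\epsilon Q_0$. This matrix has $m$ simple real eigenvalues tending to the $\mu_\alpha$, and its other eigenvalues are those of $\epsilon G$. By (a), $H$ is separated for small $\epsilon$.

Expand the resolvent of $\tilde H+\epsilon Q_0$ to first order and take residues. The $(s,s)$ block of $\Pi_B$ is $\sum_{\alpha\in B\cap I_s}r_\alpha f_\alpha+O(\epsilon)$. Its $(s^-,s)$ block is $\epsilon G_{s^-s}X_{B,s}+O(\epsilon^2)$, where
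$$X_{B,s}=\sum_{\alpha\in B\cap I_s}(\mu_\alpha I-\tilde H_{s^-})^{-1}r_\alpha f_\alpha+\sum_{\beta\in B\cap I_{s^-}}r_\beta f_\beta(\mu_\beta I-\tilde H_s)^{-1}.$$

Suppose some $T_{\mathcal B}$ has a kernel element of norm one along a sequence $\epsilon\to0$. Pass to a subsequence on which $\mathcal B$ is fixed and these elements converge to $D=\operatorname{diag}(D_1,\dots,D_S)\ne0$.

The diagonal blocks of the commutators show that $D_s$ commutes with $\sum_{\alpha\in B\cap I_s}r_\alpha f_\alpha$ for each $B$. It therefore commutes with their sum, $I-\mathbf 1\pi_s$. Since $D_s\mathbf 1=0$, we obtain $\pi_sD_s=0$ for all $s$.

The $(s^-,s)$ blocks, divided by $\epsilon$, give $D_{s^-}X_{B,s}=X_{B,s}D_s$. Hence, for any row vector $w$,
$$wD_{s^-}=0\quad\Longrightarrow\quad wX_{B,s}D_s=0. \tag{6}$$
Take $w=\pi_{s^-}$. Because $\pi_{s^-}r_\beta=0$ for $\beta\in I_{s^-}$, this gives
$$\Big(\sum_{\alpha\in B\cap I_s}\xi_\alpha f_\alpha\Big)D_s=0\qquad\text{for all }B\text{ and }s. \tag{7}$$

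If $B\cap I_s=\{\alpha\}$, then $f_\alpha D_s=0$ by (c).

Now suppose $B=\{\alpha,\alpha'\}\subset I_s$. The vector $r_\alpha$ is not constant, while the $f_\beta$ with $\beta\in I_{s^-}$ jointly annihilate only constants. So $f_\beta r_\alpha\ne0$ for some such $\beta$. Let $C$ be the intersection of $I_{s^-}$ with the block containing this $\beta$. By (7) at $s^-$, we may take $w=\sum_{\beta\in C}\xi_\beta f_\beta$ in (6). This yields
$$\big(\zeta_\alpha(C)f_\alpha+\zeta_{\alpha'}(C)f_{\alpha'}\big)D_s=0.$$
Together with (7) and (d), it gives $f_\alpha D_s=f_{\alpha'}D_s=0$.

Thus every $D_s$ is annihilated by a basis of row vectors. So $D=0$, a contradiction. This proves the first claim.

*Step 4. From CCPs to payoffs.*

We invert the equilibrium conditions, in the manner of Doraszelski and Escobar (2010). Fix $u$ and $\sigma\in\operatorname{int}\Xi$. With its last term written as $-\lambda_{ik}\ln\sigma_{i0k}$, equation (1) is a nonsingular linear system for $V_i$. So $\sigma$ is an equilibrium for exactly one $\psi$, namely
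$$\psi_{ijk}(\sigma)=\ln(\sigma_{ijk}/\sigma_{i0k})-V_{i,l(i,j,k)}+V_{ik}.$$
This is a smooth map from an open subset of $\mathbb R^n$ to $\mathbb R^n$. It sends the zero set of our polynomial to a null set, and its critical values are null by Sard's theorem.

As a function of $\psi$, $g$ is affine with a unique zero, so $\nabla_\psi g$ is nonsingular. Hence $\nabla_\sigma g=-\nabla_\psi g\,\nabla\psi(\sigma)$ is nonsingular at every noncritical point. Any $\psi$ outside the two null sets has the stated property. ∎

### A.5 Proof of Proposition 5

Write $Q=Q(\sigma^*)$. At a nonresonant $\Delta$, the map $z\mapsto e^{\Delta z}$ has a holomorphic inverse on a neighborhood of the spectrum of $Q$. So $Q$ is a polynomial in $P^*$, and any $D\in\mathcal D$ commuting with $P^*$ commutes with $Q$.

The off-diagonal blocks of $DQ=QD$ read $G_{ss'}(D_s-D_{s'})=0$. As $G$ is irreducible, all $D_s$ equal one matrix $D_0$. The diagonal blocks then give $D_0H_s=H_sD_0$ for all $s$.

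Neighbors $x$ and $y$ have no common neighbor. The $(x,y)$ and $(y,x)$ entries of this identity are therefore
$$D_0(x,y)\,[H_s(x,x)-H_s(y,y)]=H_s(x,y)\,[D_0(x,x)-D_0(y,y)],$$
$$D_0(y,x)\,[H_s(x,x)-H_s(y,y)]=H_s(y,x)\,[D_0(x,x)-D_0(y,y)].$$
If $D_0(x,x)\ne D_0(y,y)$, both right sides are nonzero. Dividing shows that $H_s(x,y)/H_s(y,x)$ is constant in $s$, contrary to responsiveness. So the right sides vanish, and $D_0(x,y)=D_0(y,x)=0$ unless the pair is tied.

The pairs on which $D_0$ has a nonzero entry thus form a forest. If there are any, the forest has a leaf $x$, attached to some $y$. The $(x,x)$ entry of the identity gives
$$D_0(x,y)H_s(y,x)=H_s(x,y)D_0(y,x)\qquad\text{for all }s.$$
By responsiveness both entries of $D_0$ are zero, a contradiction. So $D_0$ is diagonal. Its rows sum to zero, so $D_0=0$. ∎

### A.6 Proof of Proposition 6

Let $\Lambda$ be the logistic function, and let $v_i(s,x_{-i})=V_i(s,1,x_{-i})-V_i(s,0,x_{-i})$. The entry and exit probabilities are $\Lambda(v_i-\theta_{\rm EC})$ and $\Lambda(-v_i)$. Write $\sigma(v)$ for these CCPs.

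*Step 1. Part (i).*

The CCPs determine $v$ and $\theta_{\rm EC}$. On the states with $x_i=0$, flow profit is zero, and nature and the rivals cannot leave this set. There, (1) is a nonsingular linear system that determines $V_i(\cdot,0,\cdot)$. Adding $v_i$ gives the rest of $V_i$, and (1) on the states with $x_i=1$ gives the profits. So there is exactly one array $u(v)$ of active firms' profits for which $\sigma(v)$ is an equilibrium, and it is smooth in $v$. As $N\ge2$ and $S\ge2$, the profits determine the remaining parameters.

*Step 2. The case $\theta_{\rm RN}=0$.*

Put $t=\theta_{\rm RN}$ and write (1) as $F(V,t)=0$, left side minus right side, with $\sigma=\Gamma(V)$. The map $F$ is real analytic, and
$$F_i=(\rho I-Q(\Gamma(V)))\big(V_i-\Upsilon_i(\Gamma(V))\big).$$
Since $\det(I-\nabla\Upsilon\nabla\Gamma)=\det(I-\nabla\Gamma\nabla\Upsilon)$, an equilibrium is regular exactly when $\nabla_VF$ is nonsingular. Evaluating (1) where $V_i$ is smallest and where it is largest gives
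$$\min_k u_{ik}\le\rho V_i\le\max_k u_{ik}+\lambda\ln(1+e^{|\theta_{\rm EC}|}). \tag{8}$$

Given the rivals' CCPs, (1) has at most one solution $V_i$. Indeed, at a state maximizing the difference of two solutions, (1) shows that this difference is nonpositive.

At $t=0$, firm $i$'s single-agent value function $V_i(s,x_i)$ solves (1) whatever its rivals do. So the equilibrium is unique. It is regular, because $V_i$ does not depend on $x_{-i}$, which makes $\nabla_VF$ block diagonal with blocks $\rho I-Q$.

At this equilibrium $v_i$ depends only on $s$, and
$$\rho v_i-Gv_i+\lambda\ln(1+e^{v_i-\theta_{\rm EC}})-\lambda\ln(1+e^{-v_i})=\theta_{\rm RS}z-\theta_{{\rm FC},i}.$$
The right side is not constant in $s$, so neither is $v_i$. Let $h^+_{is}$ and $h^-_{is}$ be the entry and exit hazards. Their ratio and their difference are both strictly increasing in $v_i(s)$. For neighbors differing in firm $i$, $H_s(x,x)-H_s(y,y)=\pm(h^+_{is}-h^-_{is})$. Hence every pair is responsive and none is tied.

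Order the functions $f(s)\prod_{i\in C}x_i$, for $C\subset\{1,\dots,N\}$, by the size of $C$. This makes $Q$ block triangular, with diagonal blocks
$$G-\operatorname{diag}_s\Big(\sum_{i\in C}(h^+_{is}+h^-_{is})\Big).$$
These are tridiagonal with positive entries next to the diagonal, so they have real eigenvalues. No $\Delta$ is resonant, and Proposition 5 gives $\kappa=0$.

*Step 3. Part (ii).*

We continue analytic branches through singular points, an idea due to Dancer (1973). Let $\varphi=\det(\nabla_VF)\det(A'A)$, with $A=A(P(\Gamma(V)))$. This function is real analytic. The set
$$Y=\{(V,t):F=0,\ \varphi\ne0\}$$
consists of the regular equilibria with $\kappa=0$. It is a semianalytic curve on which $t$ is a local coordinate.

We use the following standard fact (Bierstone and Milman, 1988, Section 6). Near any point $y$ of its closure, a one-dimensional semianalytic set with $y$ removed is a finite disjoint union of half-branches. Each is the image of $(0,\epsilon)$ under a real analytic map on $(-\epsilon,\epsilon)$ that sends $0$ to $y$.

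At a point $(V_0,t_0)$ of the closure of $Y$, $t$ is nonconstant on each half-branch. So the half-branch can be written as $(V(r),t_0\pm r^q)$, $r>0$, with $V(r)$ a convergent power series. This form is unique if $q$ and the exponents appearing in $V(r)$ have no common factor.

By analyticity, $F=0$ and $\varphi\neq0$ also for small $r<0$, which gives another half-branch of $Y$. It differs from the first. If $q$ is odd, it lies on the other side of $t_0$. If $q$ is even, $V$ has a nonzero odd term, so $V(-r)\ne V(r)$. The substitution $r\mapsto-r$ thus pairs off the half-branches, and their number is even.

By (8), the points of the closure of $Y$ above $t_0$ form a compact set. By the local description they are isolated, and hence finite in number. By (8) again, every point of $Y$ with $t\neq t_0$ close to $t_0$ lies on one of their half-branches.

The number of points of $Y$ above $t$ is therefore constant on an interval on each side of $t_0$, and the two constants have an even sum. It follows that, outside a set with no finite accumulation point, this number has constant parity. Near $t=0$ it equals one, by Step 2, (8), and the implicit function theorem. So it is odd.

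With equal fixed costs, $F$ maps the subspace of symmetric $V$ into itself, and the equilibrium at $t=0$ is symmetric. The restriction of a nonsingular $\nabla_VF$ to this invariant subspace is nonsingular. The same argument therefore applies within the subspace, with the same $\varphi$.

*Step 4. Part (iii).*

At $\sigma(v)$, the function $\det(A'A)$ is real analytic in $v\in\mathbb R^{NK/2}$. By Step 2 it is not identically zero, so its zero set is null. The image of that set under the smooth map $u(v)\in\mathbb R^{NK/2}$ is null. So is the set of critical values of $u(v)$.

Let $w(u,\sigma)$ be the array of differences $\Upsilon_i(s,1,x_{-i})-\Upsilon_i(s,0,x_{-i})$, so that $\Psi$ is the map $\sigma(\cdot)$ applied to $w$. The equation $v=w(u,\sigma(v))$ is affine in $u$ and has the unique solution $u(v)$. Hence $\nabla_uw$ is nonsingular, and
$$\det(I-\Psi_\sigma)=\det\big(I-\nabla_\sigma w\,\nabla\sigma(v)\big)=\det(\nabla_uw)\det\nabla u(v).$$
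Outside the two null sets, every equilibrium is therefore regular and has $\kappa=0$. ∎

## Appendix B: Aliasing and Spurious Maxima

Take the states, moves, and shocks of Example 1 with $N=2$ and $\psi=0$. Let $\omega(x)=(2x_1-1)(2x_2-1)$. For any $v\in\mathbb R^S$, set
$$u_1(s,x)=-u_2(s,x)=\tfrac12\,\omega(x)\big[((\rho+2\lambda)I-G)v\big]_s .$$
Try $V_1=b_s+\omega v_s/2$ and $V_2=b_s-\omega v_s/2$ in (1). The difference between the equations at $\omega=1$ and $\omega=-1$ holds by the choice of $u$, and their sum determines $b$. So this is an equilibrium.

Let $C$ be the permutation matrix of the cycle $00\to01\to11\to10\to00$, and let $p_s=\Lambda(v_s)$. The equilibrium hazards are
$$H_s=\lambda\big(p_sC+(1-p_s)C^{-1}-I\big).$$

**A cycle of ties can destroy identification.** Suppose $\lambda\Delta>\pi$ and $p_s<1-\pi/(\lambda\Delta)$ for all $s$. Adding $\pi/(\lambda\Delta)$ to every $p_s$ gives an equilibrium of another game of this form, and adds $\pi I\otimes(C-C^{-1})$ to $\Delta Q$. That matrix commutes with $Q$ and is diagonalizable with eigenvalues $0$ and $\pm2\pi\mathrm i$. So $P$ is unchanged. If $v$ is not constant, all four pairs of neighbors are responsive, and all four are tied. The condition on cycles in Proposition 5 therefore cannot be dropped.

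**Identification does not rule out spurious maxima.** Now take $v=\theta\mathbf 1$ for a scalar $\theta$. Along this curve of equilibria, $\det\nabla_VF$ is analytic in $\theta$. It is nonzero at $\theta=0$, where $V$ is constant. We can therefore choose two regular points $\theta^*$ and $\theta^\circ$ with $\Lambda(\theta^\circ)-\Lambda(\theta^*)=\pi/(\lambda\Delta)$, and an interval $\Theta$ with both in its interior. Since $dP/d\theta\ne0$, the population likelihood along the curve has a maximum with negative second derivative at each point.

Replace $\psi=0$ by a small known $\psi$ outside the null set of Proposition 4. Both equilibrium branches and $P^*$ move smoothly, so a nondegenerate local maximum remains near $\theta^\circ$. Almost surely, one is also present in all large samples.

In the perturbed game $\kappa=0$, and $\nabla_\theta g\ne0$ by continuity, which gives condition (d). By Proposition 3 the game is identified. A local ascent method can stop at the inconsistent maximum near $\theta^\circ$, whereas the algorithm of Section 3 converges to the MLE.
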